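\documentclass[11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{An Elementary Proof that the Numerical Range is a Complete 2-Spectral Set
for Cyclic Weighted Shift Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crouzeix and Greenbaum, building on work of Choi, proved that the scalar and complete
spectral constants of the numerical range of a cyclic weighted shift matrix are equal,
are at most 2, and are less than 2 when no weight vanishes. We give a short elementary
proof of this theorem. The main step uses a $2\times2$ minor of the resolvent to inscribe
a lemniscate in the numerical range, and then applies the maximum principle. No
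double-layer potential is needed.
\end{abstract}

\section{Introduction}
This note is about the cyclic weighted shift matrices
\[
M=M(\alpha_1,\dots,\alpha_d)=P_d\,\diag(\alpha_1,\dots,\alpha_d),\qquad \alpha_1,\dots,\alpha_d\in\C .
\]
Here $P_de_j=e_{j-1}$ for the standard basis of $\C^d$, with indices read modulo $d$, so that
$Me_j=\alpha_je_{j-1}$. With $W(M)=\{\langle Mx,x\rangle\,;\,\|x\|=1\}$ the numerical range, set
\begin{align*}
\psi(M)&=\sup\{\|p(M)\|\,;\ p\in\C[z],\ |p|\leq1\text{ on }W(M)\},\\
\psi_{cb}(M)&=\sup\{\|P(M)\|\,;\ m\geq1,\ P\in\C^{m,m}[z],\ \|P\|\leq1\text{ on }W(M)\}.
\end{align*}
Choi \cite{choi} verified Crouzeix's conjecture \cite{crzx}, $\psi(M)\leq2$, for this family.
Crouzeix and Greenbaum \cite[Theorem 2]{cg} gave a second proof and obtained the more precise
statement that $\psi(M)=\psi_{cb}(M)\leq2$, with strict inequality if
$\alpha_1\cdots\alpha_d\neq0$. In 2026 the bound $\psi\leq2$ was proved for all matrices by Jin
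\cite{jin} and by Lorist and Schwenninger \cite{ls}, and the bound $\psi_{cb}\leq2$ in
preprints of OpenAI \cite{oa1,oa2}.

Our purpose is to prove the whole statement of \cite{cg} by simpler means. We keep the known
reduction, by which everything depends on one number $c$: a Riemann map $\varphi$ of the
interior of $W(M)$ satisfies $\varphi(M)=cM$. The difficulty is to bound $c$. We do this with one
$2\times2$ determinant, the inequality between the arithmetic and geometric means, and the
maximum principle. The same computation gives the strict inequality.

Besides the theorems of Riemann and Runge, we use three textbook facts about a square matrix $A$.
\begin{itemize}
\item[(i)] $W(A)$ is compact and convex, and it contains the eigenvalues of $A$ and the numerical
range of every principal submatrix \cite[Chapter 1]{hj}.
\item[(ii)] If all the eigenvalues of $A$ lie on the boundary of $W(A)$, then $A$ is normal
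\cite[Section 1.6]{hj}.
\item[(iii)] If $\|A\|\leq1$, then $\|P(A)\|\leq\max_{|z|\leq1}\|P(z)\|$ for every matrix-valued
polynomial $P$ (von Neumann's inequality, see \cite{paul}).
\end{itemize}

Section~2 contains the estimate in the open unit disk $\D$ on which the reduction rests.
The theorem is proved in Section~3, and Section~4 compares the argument with earlier ones.

\section{Estimate in the unit disk}
Throughout, $a=\alpha_1\cdots\alpha_d$. We have $\det(zI-M)=z^d-a$ and
\begin{equation}\label{pow}
M^ke_j=\alpha_j\alpha_{j-1}\cdots\alpha_{j-k+1}\,e_{j-k}.
\end{equation}
Thus $M^d=aI$, and $\|M^k\|$ is the largest modulus of a product of $k$ cyclically consecutive
weights.

\begin{lemma}\label{disk}
Suppose that $|a|<1$, and let $F:\D\to\C^{m,m}$ be holomorphic with $\|F\|\leq1$. Then
$\|F(M)\|\leq K:=\max_{0\leq k\leq d-1}\|M^k\|$.
\end{lemma}
\begin{proof}
Put $x_j=\max_{k\geq0}\|M^ke_j\|$ and $X=\diag(x_1,\dots,x_d)$. Since $M^d=aI$, we have
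$1\leq x_j\leq K$. Also
\[
|\alpha_j|\,x_{j-1}=\max_{k\geq1}\|M^ke_j\|\leq x_j ,
\]
so $C=XMX^{-1}$, which has the weights $\alpha_jx_{j-1}/x_j$, is a contraction. Its spectrum is in
$\D$. Applying (iii) to the Taylor polynomials of $F(rz)$ and letting $r\uparrow1$, we get
$\|F(C)\|\leq1$. Hence $\|F(M)\|\leq\|X^{-1}\|\,\|X\|\leq K$.
\end{proof}
This diagonal scaling is that of \cite[Lemma 1]{cg}, where it is traced to
\cite[Theorem 4]{choi}.

\section{The elementary proof}
If $M$ is normal, the spectral theorem gives $\psi(M)=\psi_{cb}(M)=1$. Suppose that $M$ is not
normal, so that $d\geq2$. We first carry out the reduction, following \cite{cg}.

Let $\omega=e^{2\pi i/d}$. Conjugation by the unitary matrix $\diag(\omega,\dots,\omega^d)$ turns
$M$ into $\omega M$, so $\omega W(M)=W(M)$. The eigenvalues are the points $\omega^j\lambda$, where
$\lambda^d=a$. By (ii) one of them lies in the interior $\Omega$ of $W(M)$. Therefore all of them
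do, and so does their mean $0$.

Let $\varphi:\Omega\to\D$ be the Riemann map with $\varphi(0)=0$ and $\varphi'(0)>0$. By
uniqueness, $\varphi(\omega z)=\omega\varphi(z)$. Write
\[
\varphi(z)=z\,u(z),\qquad c=u(\lambda).
\]
Since $u(\omega z)=u(z)$, the function $u-c$ is divisible by $z^d-a$. (For $a=0$, note that the
Taylor series of $u$ contains only powers of $z^d$.) Hence $\varphi(M)=cM$. This is again a cyclic
weighted shift, and the product of its weights is $\varphi(\lambda)^d\in\D$. It follows that
\begin{equation}\label{red}
\psi(M)=\psi_{cb}(M)=\max_{0\leq k\leq d-1}|c|^k\,\|M^k\|.
\end{equation}
Indeed, Lemma~\ref{disk} applied to $cM$ and $F=P\circ\varphi^{-1}$ bounds $\psi_{cb}(M)$ by the
maximum. Conversely, for $0<r<1$ the function $\varphi(rz)^k$ is holomorphic near $W(M)$ and
bounded by $1$. Runge's theorem gives $\|\varphi(rM)^k\|\leq\psi(M)$, and we let $r\uparrow1$.

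To bound $c$ we must know that $W(M)$ is large. This is provided by the next lemma, in which $M$
may be normal or not.

\begin{lemma}\label{minor}
Let $1\leq k\leq d-1$ and $z\notin W(M)$. Then $z\neq0$ and
\begin{equation}\label{key}
\|M^k\|^2\leq2\,|z|^{2k}\bigl(1+|1-a/z^d|\bigr).
\end{equation}
If $k\leq d-2$, we also have $\|M^k\|\leq2\,|z|^k$.
\end{lemma}
\begin{proof}
The diagonal of $M$ is zero, so $0\in W(M)$ and $z\neq0$. After a cyclic renumbering of the basis,
$\|M^k\|=|\alpha_1\cdots\alpha_k|$. By convexity, the numerical range of $B=zI-M$ lies in a closed
half-plane whose edge passes through $0$. The same is true of $B^{-1}$, because
$\langle B^{-1}Bx,Bx\rangle=\overline{\langle Bx,x\rangle}$, and hence of
\[
G=z\,(1-a/z^d)\,B^{-1}=I+z^{-1}M+\dots+z^{1-d}M^{d-1}.
\]
Thus $\nu G+\bar\nu G^*$ is positive semidefinite for some $\nu$ with $|\nu|=1$. By \eqref{pow},
the principal submatrix of $G$ on $(e_0,e_k)$ is
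\[
\begin{pmatrix}1&\beta\\ \gamma&1\end{pmatrix},\qquad
\beta=\frac{\alpha_1\cdots\alpha_k}{z^k},\qquad
\gamma=\frac{\alpha_{k+1}\cdots\alpha_d}{z^{d-k}}.
\]
The corresponding minor of $\nu G+\bar\nu G^*$ is nonnegative, that is,
$|\nu\beta+\bar\nu\bar\gamma|^2\leq(\nu+\bar\nu)^2$. Expanding both sides gives
\[
|\beta|^2+|\gamma|^2\leq2+2\re\bigl(\nu^2(1-\beta\gamma)\bigr)\leq2+2\,|1-a/z^d|,
\]
which implies \eqref{key}.

If $k\leq d-2$, the principal submatrix of $M$ on $(e_1,\dots,e_k,e_0)$ is
$N=M(\alpha_1,\dots,\alpha_k,0)$. Since $z\notin W(N)$ and $\|N^k\|=\|M^k\|$, the last assertion
is \eqref{key} for $N$.
\end{proof}

\begin{theorem}\label{main}
For all $\alpha_1,\dots,\alpha_d\in\C$, the matrix $M=M(\alpha_1,\dots,\alpha_d)$ satisfies
$\psi(M)=\psi_{cb}(M)\leq2$. The inequality is strict if $\alpha_1\cdots\alpha_d\neq0$.
\end{theorem}
\begin{proof}
We may assume that $M$ is not normal. Multiplying $M$ by a nonzero complex number changes neither
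$\psi$ nor $\psi_{cb}$, so we may also assume that
\[
a\geq0\qquad\text{and}\qquad\max_{1\leq k\leq d-1}\|M^k\|=2 .
\]
By \eqref{red}, it is enough to show that $|c|\leq1$, and that $|c|<1$ if $a>0$. For $a\geq1$ this
is clear from $|c\lambda|=|\varphi(\lambda)|<1$. So let $0\leq a<1$.

Take $z\notin W(M)$, put $w=z^d$, and apply Lemma~\ref{minor} with an index $k\leq d-1$ such that
$\|M^k\|=2$. Either $k=d-1$ or $|z|\geq1$. In both cases $|z|^{2k}\leq|z|^{2d-2}$, and \eqref{key}
gives $|z|^{d-2}(|w|+|w-a|)\geq2$, that is,
\[
|w|^{d-2}\Bigl(\frac{|w|+|w-a|}{2}\Bigr)^{d}\geq1 .
\]
The arithmetic mean of these $2d-2$ factors is therefore at least $1$:
\[
(1-t)\,|w|+t\,|w-a|\geq1,\qquad\text{where }t=\frac{d}{4(d-1)}\in\Bigl(\frac14,\frac12\Bigr].
\]
By convexity of the square, $(1-t)|w|^2+t|w-a|^2\geq1$. With $b=ta$ and $\rho=\sqrt{1-b(a-b)}$,
this reads $|w-b|\geq\rho$. Consequently the bounded open set
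\[
L=\{z\,;\ |z^d-b|<\rho\}
\]
is contained in $W(M)$, and hence in $\Omega$. It contains $0$ and $\lambda$, since $ta^2<1$ and
$(1-t)a^2<1$.

Now consider the holomorphic function $h(z)=u(z)^d\,\bigl(1+b(z^d-a)\bigr)$ on $L$. As
$|\varphi|<1$, we have $|h(z)|\leq|1+b(w-a)|/|w|$ for $w=z^d\neq0$. This bound tends to $\rho$ at
the boundary of $L$, because on the circle $|w-b|=\rho$
\[
1+b(w-a)=\rho^2+b(w-b)=(w-b)\,\bar w .
\]
The maximum principle gives $|c|^d=|h(\lambda)|\leq\rho$. Finally
$\rho^2=1-t(1-t)a^2$, so $\rho\leq1$, and $\rho<1$ if $a>0$.
\end{proof}

\noindent{\bf Remark 1.} The proof makes the strict inequality explicit. If $M$ is not normal, is
normalized as in the proof, and has $0\leq a<1$, then $t(1-t)\geq3/16$ gives
\[
\psi_{cb}(M)\leq2\,\bigl(1-\tfrac3{16}\,a^2\bigr)^{1/(2d)}.
\]
For $a=0$ the value $2$ is attained by $M(2,0,\dots,0)$, whose numerical range is the closed unit
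disk.\medskip

\noindent{\bf Remark 2.} A $2\times2$ matrix of trace zero is unitarily similar to one with zero
diagonal, that is, to some $M(\alpha_1,\alpha_2)$. After a translation, Theorem~\ref{main} thus
covers all $2\times2$ matrices; see \cite{crzx,bcd} for the original proofs and \cite{mmlro} for a
recent one. In this case $k=1$ and $t=1/2$, and neither the submatrix $N$ nor the
arithmetic-geometric mean inequality is needed.

\section{Some comments}
The proof depends on three features of the family.\medskip

a) Rotational symmetry and diagonal scaling give formula \eqref{red}. This part belongs to
\cite{choi,cg}.\medskip

b) Each entry of the resolvent involves a single product of weights, and the product of two
opposite off-diagonal entries depends only on $a$ and $z$. One minor then relates $\|M^k\|$
directly to the size of $W(M)$.\medskip

c) In the variable $z^d$ the inscribed region is a disk, so the final estimate is the Schwarz lemma
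for that disk, written as a maximum principle.\medskip

Some ingredients of b) and c) are familiar. The positivity used in Lemma~\ref{minor} is the
pointwise fact behind the double-layer potential of Delyon and Delyon \cite{dd}; here it is never
integrated. The $2\times2$ computation is a form of the elliptical range theorem. The last
assertion of that lemma also follows from Berger's power inequality, since $W(N)$ is a disk
centered at $0$. As I recall, the strategy of bounding $c$ through a smaller, explicit domain
already appears in the work of Greenbaum and Choi \cite{gc,choi}. I did not have those two papers
at hand, and I claim no novelty for the strategy. What is offered here is inequality \eqref{key}
and the short passage from it to $L$, which works for all dimensions and all $k$ at once.\medskip

After \eqref{red}, the proof in \cite{cg} uses an extremal pair, the double-layer estimate of
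\cite{cp}, and the computation of a Cauchy transform. It then needs a monotonicity property of the
Riemann map, derived from the description of the boundary of $W(M)$ in \cite{crzx2} and from
boundary regularity. None of these is used above. About the shape of $W(M)$ we assumed only
convexity and rotational symmetry.\medskip

Today one can also obtain Theorem~\ref{main} by combining \eqref{red} with the general theorem of
\cite{ls}, and with the strict inequality for diagonalizable matrices in \cite{acv}. The argument
of \cite{ls} is short, but it rests on the double-layer calculus in smooth domains containing
$W(M)$, on a dilation, and on an estimate summed over all powers of the test function. The strict
inequality in \cite{acv} comes from a further square-function estimate. The direct proof of the
complete bound in \cite{oa1} uses the double-layer kernel together with Faber expansions. These
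results are of course far more general. The present argument is confined to cyclic weighted
shifts, where it replaces all of this by Lemma~\ref{minor} and the maximum principle.

\end{document}
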